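# Learning to Coordinate without Communication in Bandits with Sparse Neighbourhood Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordination graphs allow a large team to learn a good joint action from noisy local rewards. On a sparse graph with $m$ agents, multi-agent Thompson sampling has Bayesian regret $\widetilde O(m\sqrt T)$. However, it solves a global maximization in every round, which requires a coordinator or a message network. We determine the cost of having neither. Each agent observes only the rewards of the groups that contain it. It sends no messages and does not see the actions of others. We propose multi-agent coalition signalling (MACS), which attains $\sqrt T$ regret against the globally optimal joint arm on every coordination graph, with polynomial dependence on the number of local arms. No assumption is made on the strength of the couplings. On sparse graphs, its regret is $\widetilde O(m^{3/2}\sqrt T)$. We also prove that the exponent $3/2$ is optimal under the non-uniform exponential time hypothesis, for every horizon $T\ge m$ and even for agents with unlimited computing power. Under this hypothesis, communication is therefore worth a factor $\sqrt m$ in worst-case regret, up to logarithms.

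## Introduction

In many cooperative systems, the team reward is a sum of local terms that each depend on a few agents. Verstraeten et al. [24] exploit this structure with multi-agent Thompson sampling (MATS). For $\rho$ groups with $\widetilde A$ local arms in total, they prove a Bayesian regret bound of $\widetilde O(\sqrt{\rho\widetilde A T})$. Call a family of problems *sparse* if the action sets, the group sizes and the number of groups per agent are bounded. For such a family the bound is $\widetilde O(m\sqrt T)$, although there are exponentially many joint arms.

The rewards in this model are local, but the decisions are not. The best action of one agent can depend on rewards at the far end of the graph. MATS and its competitors [3, 16, 23] resolve this dependence by variable elimination or message passing in every round. Work on distributed control [21] asks for more, namely that agents reach the team optimum from their own payoffs alone.

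In this work, we ask whether the benefits of a coordination graph survive without communication. An agent can signal to a neighbour by changing a reward that both observe, but there are three obstacles. First, a coupling of unknown strength $\gamma$ carries one bit in about $\gamma^{-2}$ rounds, while ignoring it can cost $\gamma T$. Signalling with arbitrary actions therefore suggests regret $T^{2/3}$. Second, signalling cheaply may require many agents to move together, and arranging this itself requires signalling. Third, a set of agents may be unable to use all of its couplings at once.

We propose multi-agent coalition signalling (MACS), in which agents signal by switching between nearly optimal joint actions. Agents that can hear each other form a coalition. We show that the couplings left between coalitions are too weak in aggregate to matter. This yields regret $\widetilde O(2^{d/2}\widetilde A^{3/2}\sqrt T)$ on every graph, where $d$ is the largest group size (Theorem 1). On sparse graphs, the bound is $\widetilde O(m^{3/2}\sqrt T)$ (Corollary 1).

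We then prove a matching lower bound (Theorem 2). Any policy without communication that did substantially better could be converted into circuits of subexponential size for 3-SAT. The upper bound is unconditional. The lower bound assumes that such circuits do not exist, but places no computational restriction on the agents.

## Problem statement

We use the multi-agent multi-armed bandit of [3, 24] and restrict what each agent knows.

**Definition 1.** A *multi-agent multi-armed bandit* (MAMAB) consists of the following.

- Agents $1,\dots,m$ with finite action sets $\mathcal A_i$, where $|\mathcal A_i|\ge2$. A *joint arm* is an element $a$ of $\prod_i\mathcal A_i$.
- Nonempty groups $\mathcal D^1,\dots,\mathcal D^\rho$ that cover the agents. The restriction $a^e\in\mathcal A^e=\prod_{i\in\mathcal D^e}\mathcal A_i$ is a *local arm*. Local arms of different groups are regarded as distinct.
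- Unknown local means $\mu^e:\mathcal A^e\to\mathbb R$, with team mean $\mu(a)=\sum_e\mu^e(a^e)$.

The *coordination graph* joins each agent to the groups that contain it. We write $d=\max_e|\mathcal D^e|$ and $\widetilde A=\sum_e|\mathcal A^e|$, so that $m,\rho,2^d\le\widetilde A$. We also write $\mu^e(a)$ for $\mu^e(a^e)$.

**Assumption 1.** All local means lie in $[0,1]$.

**Assumption 2.** When $a$ is pulled, each member of each group $e$ observes $\mu^e(a)$ plus centred $1$-subgaussian noise. Given $a$, the observations are drawn independently of the past.

Simultaneous noises may be arbitrarily dependent. In particular, the members of a group may see the same reward or independent copies of it.

**Definition 2.** A policy is *silent* if each agent's action is a function of its own past observations and of a shared random seed, drawn in advance and independently of the environment. The agents know their indices, the graph, the action sets and the horizon $T$.

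**Definition 3.** Let $a_*$ maximize $\mu$, and let $\Delta(a)=\mu(a_*)-\mu(a)$. The *expected cumulative regret* is $\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\Delta(a_t)$.

An agent must observe the rewards that it influences. Suppose $i\in\mathcal D^e$ could not observe group $e$. Let $\mu^e$ depend only on $a_i$, and let all other means be constant. Then agent $i$ learns nothing, and the worst-case regret is linear.

Throughout, $\lambda=\lceil\log_2(\widetilde AT)\rceil$, and $\widetilde O$ hides a universal constant times a universal power of $\lambda$. Note that $d\le\lambda$.

## Multi-agent coalition signalling

MACS runs in phases with tolerances $\varepsilon=\rho,\rho/2,\rho/4,\dots$. It uses the parameters

$$
\Lambda=2^d\widetilde A^3,\qquad \theta=\frac{\varepsilon}{d\widetilde A},\qquad \delta=\frac{\theta}{2^{15}d\lambda}.
$$

All random choices use fresh parts of the shared seed, and ties are broken by fixed rules. The duration of every step is fixed in advance. An agent whose data have become inconsistent plays arbitrarily.

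A *block of precision* $\eta\le1$ consists of $\lceil24\lambda/\eta^2\rceil$ consecutive pulls of one joint arm. It is *accurate* if every agent's average observation of each of its groups is within $\eta/2$ of the true mean.

### Coalitions

The agents are partitioned into *coalitions*, whose members share their data. The *leader* of a coalition is its least index. A coalition $Q$ *meets* group $e$ if $Q\cap\mathcal D^e\neq\emptyset$. A *configuration* of $Q$ assigns an action to each member.

Each coalition holds a gap estimate $G_Q$, which maps configurations to $[0,\infty]$ and is a sum of one table per group meeting $Q$. It also holds a *default* configuration $o_Q$ with $G_Q(o_Q)=0$. When coalitions merge, their estimates are added and their defaults are concatenated. Hence merging changes neither $G(a)=\sum_QG_Q(a_Q)$ nor the joint default $o$.

For a local arm $z$ of a group meeting $Q$, the *witness* $x_Q(z)$ minimizes $G_Q$ among configurations that agree with $z$ on their common agents. We will show that every phase starts with two properties:

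- **(P1)** $G(a_*)<\infty$, and $\Delta(a)\le G(a)-G(a_*)+\varepsilon$ for all $a$.
- **(P2)** Every witness has $G_Q\le\varepsilon$ or $G_Q=\infty$.

In particular, (P1) gives $\Delta(a)\le G(a)+\varepsilon$ and, on taking $a=o$, $G(a_*)\le\varepsilon$.

### Channels

A *probe* is a joint arm $X$ together with a precision $\eta$. A *channel* consists of a list of probes, along with the coalitions and the default at the time of its creation. These coalitions are its *senders*. Senders of different channels are regarded as distinct. Each agent stores its own part of every channel, so a channel remains usable after later merges.

We separate the senders with a Kautz–Singleton code [17]. Take a prime $r\in(2d\lambda,4d\lambda]$. Assign distinct polynomials $f_c$ of degree less than $\lambda$ over $\mathbb F_r$ to the indices $c=1,\dots,m$. The $r^2$ *code sets* are $\{c:f_c(u)=v\}$ for $u,v\in\mathbb F_r$. Each index lies in $r$ code sets, and any two indices share fewer than $\lambda$.

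In one *use* of a channel, each sender $Q$ has a bit $b_Q$ known to all its members. An idle sender has bit $0$. For every probe $(X,\eta)$, the agents play these blocks of precision $\eta$:

- a reference block at $X$;
- for each code set $C$, a block in which the senders with bit $1$ and leader in $C$ play their defaults, while the others follow $X$.

For each group $e$ containing it and each index $c$, agent $i$ computes

$$
Y_i^e(c)=\max_{(X,\eta)}\ \operatorname*{median}_{C\ni c}\ \frac{|\bar y_C-\bar y_{\rm ref}|}{\eta},
$$

where $\bar y$ denotes its block average for group $e$.

A new channel is *calibrated* by one use with all bits equal to $1$. Agent $i$ *hears* the sender with leader $c$ if $Y_i^e(c)>3$ for some $e$. In later uses, it reads that sender's bit as $\mathbf 1\{Y_i^e(c)>1\}$, with the same $e$.

To *pool* a bit string means that every member of a coalition learns the bitwise OR of the members' strings. Lemma 2 implements this operation. To finish the calibration, each coalition pools the set of leaders that its members hear and sends this set on the new channel. Each agent then stops hearing any sender whose set omits the agent's own leader. Afterwards, the relation "some member of $Q$ hears $Q'$" is symmetric on this channel.

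### Merging

An agent's *record* lists its leader after each merge round, the senders it hears on each channel, and the measurements described below. A coalition's state is a function of its members' records and the seed. Records are pooled after every calibration.

In a *merge round*, each coalition is labelled heads or tails by a shared fair coin attached to its leader. To *announce* a string, a coalition sends it bit by bit through all of its senders on the newest channel.

1. Every coalition announces its leader and pools the leaders heard. Each tails coalition that hears a heads coalition picks one.
2. These tails coalitions announce their picks and records. Each heads coalition pools the records of those that picked it.
3. Each heads coalition announces its leader and its enlarged set of records. Those that picked it pool this announcement.

Each heads coalition then merges with all coalitions that picked it.

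### Probes

Probes must be cheap, and they must activate many couplings in parallel. Define

$$
v_Q=\sum_{e\text{ meeting }Q}|\mathcal A^e|,\qquad w_Q(x)=v_Q+\frac{G_Q(x)}{\theta},\qquad p_Q(z)=\frac1{2d\,w_Q(x_Q(z))}.
$$

Note that $\theta\sum_Qv_Q\le\varepsilon$. A *scale* is a power of two $K\ge1$ with $K\delta\le1$.

At each scale, coalition $Q$ builds a list of configurations, starting from the empty list. Let $\mathrm{new}(x)$ count the groups meeting $Q$ on which $x$ agrees with no entry of the list. While some $x$ has $\mathrm{new}(x)>w_Q(x)/K$, append such an $x$.

The values of $\mathrm{new}$ at insertion sum to at most $v_Q$, so the entries have total weight $\sum w_Q(x)<Kv_Q$. There are thus fewer than $K$ entries, and we pad the list to length $K$ with defaults. The final list satisfies

$$
\frac1K\sum_{x\text{ in the list}}G_Q(x)\le\theta v_Q,\qquad \mathrm{new}(x)\le\frac{w_Q(x)}K\quad\text{for all }x. \tag{1}
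$$

The agents then draw $12d\lambda K^2$ independent *trials* at scale $K$. A trial consists of a uniform index $\iota\in\{1,\dots,K\}$ and an independent uniform $U_z\in[0,1]$ for every local arm $z$. Coalition $Q$ *accepts* a local arm $z$ of a group that it meets if $U_z<p_Q(z)$. If it accepts exactly one local arm, it *proposes* the witness of that arm. Otherwise it proposes entry $\iota$ of its list. By (1),

$$
\mathbb E\sum_QG_Q(\text{proposal of }Q)\le\sum_Q\Big(\theta v_Q+\frac{\theta v_Q}{2d}\Big)\le2\varepsilon. \tag{2}
$$

Finally, the agents draw $4\lambda2^d$ *masks*, each a uniformly random subset of $\{1,\dots,m\}$. A mask *selects* the coalitions whose leaders it contains. Every trial at scale $K$ and every mask give a probe of precision $K\delta$. In this probe, the selected coalitions play their proposals and the others play their defaults.

### Updating

For each group $e$, agent $i\in\mathcal D^e$ and local arm $z\in\mathcal A^e$, the agents play one block of precision $\delta$. The coalition $Q$ of agent $i$ plays $x_Q(z)$ if this witness has finite $G_Q$, and its default otherwise. All other coalitions play their defaults. Agent $i$ records its average for group $e$, clipped to $[0,1]$ and rounded to the nearest multiple of $\delta$. The records are then pooled.

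Let $h_Q(x)$ be the sum, over the groups $e$ meeting $Q$, of the value recorded by the least agent of $Q\cap\mathcal D^e$ for the local arm $(x,o_{-Q})^e$. The next estimate is

$$
G'_Q=\tfrac18G_Q-h_Q-\min\big(\tfrac18G_Q-h_Q\big), \tag{3}
$$

and a minimizer of $G'_Q$ is the next default. The coalition then *prunes* the estimate. Whenever the $G'_Q$-witness of a local arm has value above $\varepsilon/2$, it sets $G'_Q=\infty$ on all configurations that agree with that arm.

> **Algorithm 1: MACS**
>
> Start with singleton coalitions, $G_Q=0$, and each agent's first action as its default. For $\varepsilon=\rho,\rho/2,\dots$, until time $T$:
>
> 1. Play $o$ for $\lceil\Lambda/\varepsilon^2\rceil$ rounds.
> 2. Repeat for $2d\lambda$ *stages*: create a channel from fresh probes at all scales, calibrate it, and run $8\lambda$ merge rounds.
> 3. Measure, update and prune.

Every optimization above is over a sum of tables on the subgraph induced by one coalition. It can therefore be solved by variable elimination, with induced width no larger than in MATS.

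## Regret analysis

Call a phase *active* if it completes step 1. An active phase satisfies

$$
1/\varepsilon\le\sqrt{T/\Lambda}. \tag{4}
$$

Hence there are at most $\lambda$ active phases, and $\widetilde O(1)$ channels and merge rounds in total. Moreover, $1/\delta\le2^{15}\lambda^3\widetilde AT\le2^{15+4\lambda}$, so an active phase has at most $20\lambda$ scales.

We first show that the communication steps work. The *strength* of a sender $Q$ on group $e$ is

$$
\alpha(Q,e)=\max_{(X,\eta)}\frac{|\mu^e(X)-\mu^e(o_Q,X_{-Q})|}{\eta},
$$

where the probes and the default are those of its channel.

**Lemma 1.** *(Decoding)* As long as all blocks are accurate, an agent hears only senders that meet its groups, and it reads their bits correctly. If two senders of a channel have strength above $4$ on the same group, each is heard by a member of the other.

*Proof.* Fix a group $e$ and an index $c$. At most $d$ senders meet $e$. Thus fewer than $d\lambda<r/2$ of the $r$ code sets containing $c$ contain another leader of a sender meeting $e$. In the remaining blocks, only a sender led by $c$ can change the local arm of $e$.

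Taking medians and maxima gives $|Y_i^e(c)-b_Q\,\alpha(Q,e)|\le1$ if $c$ leads $Q$, and $Y_i^e(c)\le1$ if $c$ is not a leader. Hearing therefore implies $\alpha(Q,e)>2$, in which case the threshold $1$ separates the two bits. If $\alpha(Q,e)>4$, every member of $e$ initially hears $Q$. Mutual hearing survives the last step of calibration. ∎

A *sweep* uses every existing channel once.

**Lemma 2.** *(Pooling)* As long as all blocks are accurate, all coalitions can simultaneously pool strings of $\widetilde O(\widetilde A)$ bits in $\widetilde O(\widetilde A)$ sweeps. MACS uses each channel $\widetilde O(\widetilde A)$ times in total.

*Proof.* A *schedule* for $Q$ is a sequence of one-bit transmissions by senders contained in $Q$, in which each transmitted bit is already known to all members of its sender. Its *load* is the largest number of transmissions by one sender. We claim that, after $n$ merge rounds, every coalition has

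- a schedule of load at most $1$ that spreads a bit from any given member to all members;
- a schedule of load at most $2n$ that gathers the OR of the members' bits at one designated member.

Both are trivial for singletons. Suppose that a heads coalition $Q_0$ merges with $Q_1,\dots,Q_j$. By symmetry, $Q_0$ and each $Q_i$ hear each other.

To spread a bit, spread it in the part where it starts, pass it to $Q_0$ and spread it there. Then pass it to every $Q_i$ and spread it there. All transmissions carry the same bit, so repeated transmissions by a sender can be deleted.

To gather, each $Q_i$ with $i\ge1$ gathers its own OR, spreads it, and transmits it to a member of $Q_0$. Then $Q_0$ gathers. This increases the load by at most $2$, which proves the claim. The schedules are determined by the records, so all members know them.

Gathering followed by spreading pools one bit with load $u=\widetilde O(1)$. There are $\widetilde O(m)$ senders, so this schedule has length $\ell=\widetilde O(m)$. To pool $B$ bits, perform transmission $\tau$ for bit $b$ at step $\tau+b$. Each sender has at most $u$ transmissions per step, and different coalitions use different senders. Thus $u(\ell+B)$ sweeps suffice.

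The record of agent $i$ has $\widetilde O(\sum_{e:\,i\in\mathcal D^e}|\mathcal A^e|)$ bits. All records therefore fit into fixed disjoint fields of a string of $\widetilde O(\widetilde A)$ bits, and the union of two sets of records is their OR. MACS performs $\widetilde O(1)$ poolings and announcements of strings of this length. ∎

Next, we identify the couplings that a stage should detect. Fix a stage and a scale $K$. For a local arm $z$ of group $e$, let $S(z)$ be the set of coalitions on which $z$ differs from $o^e$. For a set $M$ of coalitions, let $z[M]$ equal $z$ on $M$ and $o^e$ elsewhere. Call $z$ *essential* if $|S(z)|\ge2$ and, for every $Q\in S(z)$, some $M\subseteq S(z)$ satisfies

$$
\big|\mu^e(z[M])-\mu^e(z[M\setminus\{Q\}])\big|>4K\delta. \tag{5}
$$

The *host* of an essential arm $z$ is the coalition in $S(z)$ with the most agents. The others are its *guests*. If some entry of the host's list agrees with $z$, we *charge* $z$ to the guest with the least $p_Q(z)$, and call this value $p(z)$. A coalition is *rich* if the values $p(z)$ charged to it sum to at least $1/(2dK)$. These notions are determined before the stage's trials are drawn. A trial *realizes* $z$ if the proposals of all coalitions in $S(z)$ agree with $z$.

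Let $\mathcal E_T$ be the event that the following hold until time $T$.

- **(E1)** Every completed block is accurate.
- **(E2)** In every stage, for every group, each subset of the coalitions meeting that group is exactly the subset selected by some mask.
- **(E3)** In every stage and at every scale, each rich coalition has a charged arm that is realized by a trial at that scale.
- **(E4)** At the end of every stage, no coalition hears another coalition on that stage's channel.

**Lemma 3.** *(Failure probability)* $P(\overline{\mathcal E}_T)=\widetilde O\big((\widetilde AT)^{-2}\big)$.

*Proof.* We bound each failure conditionally on a past without failures.

For (E1), each average fails with probability at most $2e^{-3\lambda}$, and there are at most $\widetilde AT$ averages. For (E2), a stage fails with probability at most $\rho2^de^{-4\lambda}$.

For (E3), let $z$ be charged to a rich coalition $Q$. Consider three independent events in one trial:

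- $U_z<p(z)$;
- no coalition in $S(z)$ accepts a local arm other than $z$;
- entry $\iota$ of the host's list agrees with $z$.

The first has probability $p(z)$. The second has probability at least $1/2$, because $\sum_{z'}p_{Q'}(z')\le1/(2d)$ for every $Q'$. The third has probability at least $1/K$.

When all three occur, every guest proposes its witness of $z$. The host proposes either its witness of $z$ or entry $\iota$. Hence $z$ is realized. These joint events are disjoint for different arms charged to $Q$, since $Q$ accepts exactly $z$. A trial thus succeeds for $Q$ with probability at least $1/(4dK^2)$, and all trials fail with probability at most $e^{-3\lambda}$.

For (E4), count the coalitions that hear another one. In a merge round, each of them joins a heads coalition with probability at least $1/4$. By symmetry, that heads coalition was already counted, and an uncounted coalition stays uncounted. After $8\lambda$ rounds, the expected count is at most $m(3/4)^{8\lambda}\le m2^{-3\lambda}$.

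A union bound over the $\widetilde O(1)$ stages and scales, and over the coalitions in (E3), completes the proof. ∎

The next lemma is the main step. For the partition at the end of step 2, define the remaining interaction in group $e$ by

$$
I^e(a)=\mu^e(a)-\mu^e(o)-\sum_{Q\text{ meeting }e}\big(\mu^e(a_Q,o_{-Q})-\mu^e(o)\big).
$$

**Lemma 4.** *(Near-additivity)* Under $\mathcal E_T$, every $a$ with $G(a)<\infty$ satisfies

$$
\sum_e|I^e(a)|\le\frac{\varepsilon+G(a)}{16}.
$$

*Proof.* Let $W=(\varepsilon+G(a))/\theta$. Then $W\ge\rho$, and $\sum_Qw_Q(a_Q)\le W$ in every stage. For a power of two $K$, let

$$
E_K=\{e:|I^e(a)|>8dK\delta\}.
$$

We show that $|E_K|\le4W/K$ at every scale. Fix a scale and a stage.

*Each group in $E_K$ has an essential arm.* Let $e\in E_K$, and put $F(M)=\mu^e(a^e[M])$. Start with the set $S$ of all coalitions of this stage that meet $e$. While some $Q\in S$ satisfies

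$$
|F(M)-F(M\setminus\{Q\})|\le4K\delta\quad\text{for all }M\subseteq S,
$$

remove it from $S$. By telescoping, the final $S$ satisfies $|F(M)-F(M\cap S)|\le4K\delta|M|$ for every $M$.

The final partition is coarser than that of this stage. Hence

$$
I^e(a)=F\Big(\bigcup_jM_j\Big)-F(\emptyset)-\sum_j\big(F(M_j)-F(\emptyset)\big),
$$

where the sets $M_j$ partition the at most $d$ coalitions meeting $e$. Replacing each $F(M)$ by $F(M\cap S)$ changes this expression by at most $8dK\delta$. If $|S|\le1$, the result is zero, which contradicts $e\in E_K$.

So $|S|\ge2$, and no member of $S$ can be removed. In particular, $a^e$ differs from $o^e$ on each member of $S$. Therefore $z_e=a^e[S]$ is essential, with $S(z_e)=S$.

*Most of these arms are charged to rich coalitions.* By (1), a coalition $Q$ is the host of at most $w_Q(a_Q)/K$ uncharged arms $z_e$. If $z_e$ is charged to $Q$, then $a_Q$ agrees with $z_e$, and so

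$$
p(z_e)=p_Q(z_e)\ge\frac1{2d\,w_Q(a_Q)}.
$$

A coalition that is not rich is thus charged with fewer than $w_Q(a_Q)/K$ of these arms. Summing over coalitions, all but at most $2W/K$ groups in $E_K$ meet a rich coalition.

*Rich coalitions double in size.* Let $Q$ be rich. By (E3), some trial realizes an arm $z$ charged to $Q$. By (E2), every $z[M]$ with $M\subseteq S(z)$ occurs in a probe of precision $K\delta$. By (5), both $Q$ and the host of $z$ have strength above $4$ on the group of $z$. They merge during this stage, by Lemma 1 and (E4). The host is at least as large as $Q$.

An agent's coalition can double at most $\lambda$ times. A fixed group therefore meets a rich coalition in at most $d\lambda$ stages. Summing over the $2d\lambda$ stages gives

$$
2d\lambda\big(|E_K|-2W/K\big)\le d\lambda|E_K|,
$$

which is $|E_K|\le4W/K$.

Finally, $|I^e(a)|\le2d$, so $E_K$ is empty when $K\delta>1$. Classifying each group by the largest $K$ with $e\in E_K$, we obtain

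$$
\sum_e|I^e(a)|\le8d\delta\rho+\sum_{\text{scales }K}16dK\delta\,|E_K|\le1440\,d\lambda\delta W\le\frac{\theta W}{16}.\qquad∎
$$

**Lemma 5.** *(Progress)* Under $\mathcal E_T$, every phase starts with (P1) and (P2).

*Proof.* Both hold initially, since $G=0$ and $\Delta\le\rho$. Suppose they hold with tolerance $\varepsilon$.

If $G(a)<\infty$, the value used in $h_Q(a_Q)$ for group $e$ is within $\delta$ of $\mu^e(a_Q,o_{-Q})$. These errors sum to at most $d\rho\delta\le\varepsilon/16$. By Lemma 4, there is a constant $\kappa$ such that

$$
\Big|\mu(a)-\kappa-\sum_Qh_Q(a_Q)\Big|\le\frac{\varepsilon+G(a)}8\qquad\text{whenever }G(a)<\infty.
$$

Put $g(a)=\kappa+\sum_Qh_Q(a_Q)-G(a)/8$. Then $\mu(a)\ge g(a)-\varepsilon/8$ for all $a$. Since $G(a_*)\le\varepsilon$, we also have $\mu(a_*)\le g(a_*)+3\varepsilon/8$. By (3), $G'=\sum_QG'_Q$ equals a constant minus $g$. Hence, before pruning,

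$$
\Delta(a)\le G'(a)-G'(a_*)+\varepsilon/2\quad\text{for all }a.
$$

Taking $a$ to be the new default shows that $G'(a_*)\le\varepsilon/2$.

Pruning only increases $G'$, and it does not affect any configuration with $G'_Q\le\varepsilon/2$. It therefore preserves the values of $a_*$, of the new defaults, and of the witnesses of all unpruned local arms. Both properties hold with tolerance $\varepsilon/2$. ∎

**Theorem 1.** For every MAMAB satisfying Assumptions 1 and 2, MACS is a silent policy with

$$
\mathbb E[R(T)]=\widetilde O\big(2^{d/2}\widetilde A^{3/2}\sqrt T\big).
$$

If the optimal joint arm is unique and every other joint arm has gap at least $\Delta_{\min}$, the same policy also satisfies $\mathbb E[R(T)]=\widetilde O(2^d\widetilde A^3/\Delta_{\min})$.

*Proof.* Each agent acts only on its own observations and the seed, so the policy is silent. By Lemma 3, the event $\overline{\mathcal E}_T$ contributes at most $\rho T\,P(\overline{\mathcal E}_T)=\widetilde O(1)$. On $\mathcal E_T$, we attribute all uses of a channel to the phase that created it. Consider an active phase with tolerance $\varepsilon$ and estimate $G$.

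*Waiting.* Since $\Delta(o)\le\varepsilon$, step 1 costs at most $2\Lambda/\varepsilon$.

*Channels.* Every joint arm played on a channel is obtained from the proposals of a trial by resetting some coalitions to their defaults. This cannot increase $G$. By (P1), the regret per round is at most $\varepsilon+\sum_QG_Q(\text{proposal of }Q)$, whatever bits are sent. By (2), this bound has expectation at most $3\varepsilon$, conditionally on a past without failures. The cost of every use of the channel is therefore bounded by a single random variable with expectation at most

$$
\sum_{\text{scales }K}12d\lambda K^2\cdot4\lambda2^d\cdot(r^2+1)\cdot\frac{25\lambda}{(K\delta)^2}\cdot3\varepsilon=\widetilde O\Big(\frac{2^d\widetilde A^2}{\varepsilon}\Big).
$$

By Lemma 2, the channels of this phase cost $\widetilde O(\Lambda/\varepsilon)$ over the whole run.

*Measuring.* A group meets at most $d$ of the coalitions present at the start of the phase. By (P2), a finite witness of a merged coalition thus has $G_Q\le d\varepsilon$. Step 3 plays at most $d\widetilde A$ blocks, with regret at most $(d+1)\varepsilon$ per round. It costs $\widetilde O(\widetilde A^3/\varepsilon)$.

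Each active phase therefore costs $\widetilde O(\Lambda/\varepsilon)$, which is $\widetilde O(\sqrt{\Lambda T})$ by (4). A final inactive phase costs at most $\varepsilon\min\{T,2\Lambda/\varepsilon^2\}\le\sqrt{2\Lambda T}$. This proves the first bound.

Now suppose that $2\varepsilon<\Delta_{\min}$. At the start of the phase, any finite witness, completed by defaults, has gap at most $2\varepsilon$ and so equals $a_*$. Applying this to the local arms of any $a$ with $G(a)<\infty$ shows that $a=a_*$. All arms attributed to the phase have finite $G$, so the phase costs nothing. Every other phase costs $\widetilde O(\Lambda/\Delta_{\min})$. ∎

**Corollary 1.** On every coordination graph, MACS has regret $\widetilde O(\widetilde A^2\sqrt T)$. If the action sets and group sizes are bounded, its regret is $\widetilde O(\rho^{3/2}\sqrt T)$. On sparse graphs, it is $\widetilde O(m^{3/2}\sqrt T)$.

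*Proof.* Use $2^d\le\widetilde A\le\rho\max_i|\mathcal A_i|^d$, and $\rho=O(m)$ in the sparse case. ∎

## Lower bound

We show that the exponent $3/2$ is optimal under the circuit version of the exponential time hypothesis. By the sparsification lemma [14], it does not matter whether the hypothesis counts variables or clauses.

**Assumption 3.** *(Non-uniform exponential time hypothesis)* There is $c>0$ such that, for infinitely many $n$, no Boolean circuit of size $2^{cn}$ decides satisfiability of 3-CNF formulas with $n$ clauses.

We use two published results.

*Short PCPs* (Dinur [10], building on [4]). There are constants $c_0,D,\zeta>0$, a finite alphabet $\Sigma$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $n$ clauses to a multigraph of degree at most $D$. This multigraph has between $1$ and $n\log^{c_0}n$ edges, each carrying a constraint on the $\Sigma$-labels of its endpoints. If the formula is satisfiable, some labelling satisfies all constraints. Otherwise, every labelling violates at least a fraction $\zeta$ of them.

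*Beneš networks* [20]. For $N$ a power of two, there is a graph with $2\log_2N+1$ layers of $N$ nodes, in which each node has two wires to each adjacent layer. Every permutation from the first layer to the last can be routed along node-disjoint paths, which can be found in polynomial time.

A policy may depend arbitrarily on the coordination graph. We therefore first encode all formulas of a given size on one graph.

**Lemma 6.** *(A fixed graph)* For every large $n$, there is a coordination graph with $n\le m\le n\log^{O(1)}n$ agents, $O(1)$ actions per agent, $\rho\le2m$ groups of size at most two, and at most four groups per agent. There is also a number $\nu=\Omega(m/\log m)$ such that the following holds. From any formula with $n$ clauses, one can compute in polynomial time predicates $\phi^e:\mathcal A^e\to\{0,1\}$ for which

- some joint arm satisfies all predicates, if the formula is satisfiable;
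- every joint arm violates at least $\nu$ predicates, if it is not.

*Proof.* Let $N$ be the least power of two that is at least $2n\log^{c_0}n$. Apply the PCP reduction. By taking disjoint copies and adding or deleting isolated vertices, we may assume that its output has exactly $N$ vertices and at least $N/4$ edges.

Orient the edges arbitrarily. By bipartite edge colouring, they split into $D$ partial injections, which we extend to permutations $\pi_1,\dots,\pi_D$. Let $\pi_0$ be the identity. Route each $\pi_j$ separately through the Beneš network.

The agents are the nodes of this network. Their actions are tuples in $\Sigma^{D+1}$, indexed by $0,\dots,D$, and first-layer agents are restricted to constant tuples. There is one group for each wire and one singleton group for each last-layer node. This coordination graph depends only on $n$.

The predicate of a wire requires its endpoints to agree in coordinate $j$ whenever the routing of $\pi_j$ uses that wire. At last-layer node $v$, read coordinate $j$ as the label of $\pi_j^{-1}(v)$. Its predicate checks the constraints of the edges directed into $v$.

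A satisfying labelling can be propagated along the paths to satisfy every predicate. If the formula is unsatisfiable, the labelling given by the first layer violates at least $\zeta N/4$ constraints. Consider a violated edge $u\to v$. Either the predicate at $v$ fails, or a wire predicate fails on one of the two paths that deliver this edge's labels to $v$. A single predicate accounts for at most $2D$ edges in this way. We may thus take $\nu=\zeta N/(8D)$. ∎

Given predicates on this graph and $\gamma\in(0,1)$, let each group $e$ independently emit a Bernoulli reward with mean

$$
\mu^e(a)=\tfrac12\big(1+\gamma\,\phi^e(a^e)\big), \tag{6}
$$

observed by all its members. The next lemma simulates any silent policy on these instances. The cost of the simulation depends on $\gamma^2T$, but not otherwise on the horizon or on the policy.

**Lemma 7.** *(Simulation)* Let $q$ be an integer with $1\le q\le m\le T$, and let $\gamma=\sqrt{q/T}/\log m$. For every silent policy, there is a random Boolean circuit of size $2^{O(q\log m)}$ with the following property. Given the truth tables of the predicates, it outputs a joint arm whose law is within $o(1)$ in total variation of the arm pulled in a uniformly random round. The error tends to zero as $m\to\infty$, uniformly in $q$, $T$, the policy and the predicates.

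*Proof.* Condition on the seed and on the random round, and write the rewards as signs $\omega^e_t\in\{-1,1\}$. Split the horizon into $q$ intervals of length $\ell\le2T/q$, so that $\gamma^2\ell\le2/\log^2m$.

*Bounded likelihood ratios.* Within an interval, consider for each group the running product

$$
L^e=\prod_t\big(1+\gamma\,\phi^e(a^e_t)\,\omega^e_t\big).
$$

Let $\beta=10^{-4}$, and modify the environment as follows. Once $|\log L^e|>\beta$, freeze $L^e$ and let group $e$ emit fair signs until the interval ends.

The increments of $\log L^e$ have absolute value at most $2\gamma$ and conditional mean in $[0,\gamma^2]$. By the maximal Azuma inequality, a given group freezes in a given interval with probability $\exp(-\Omega(\log^2m))$. There are at most $2m^2$ such pairs. The modification thus changes the law of the run by $o(1)$. For large $m$, it ensures that $|\log L^e|\le2\beta$ always holds.

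Given the earlier intervals, the reward strings $(\omega^e)_e$ of the current interval have density $\prod_eL^e$ with respect to the uniform law. Because the policy is silent, $L^e$ depends only on $\phi^e$ and on the current and earlier strings of the groups that intersect $e$. There are at most $7$ such groups, including $e$.

*Sampling one interval.* We sample this law by a Metropolis chain, started from fixed strings. Each step chooses a uniform group $e$ and proposes a uniform new string for it. The proposal is accepted if a uniform variable in $[0,1]$ lies below the ratio of the new density to the old one.

This ratio involves at most $7$ factors, so it is at least $e^{-28\beta}\ge1-28\beta$. It depends only on the groups reachable from $e$ by at most two intersections. We call these groups *near* $e$. There are at most $49$ of them, and nearness is symmetric.

Couple the chain with a stationary copy, using the same random choices. Let $Z$ be the number of groups on which the copies differ. If no group near $e$ differs, the copies still agree on $e$ after its update. Otherwise, they disagree on $e$ afterwards with probability at most $28\beta$. Hence

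$$
\mathbb E[Z_{\rm next}\mid Z]\le Z-\frac Z\rho+\frac{49Z}{\rho}\cdot28\beta\le\Big(1-\frac1{2\rho}\Big)Z.
$$

After $\rho^2$ steps, the total variation error is at most $\rho e^{-\rho/2}$. Since $\rho\ge m/2$, sampling the $q$ intervals in order has total error $o(1)$.

*The circuit.* The random choices of the chains do not depend on the predicates, so we fix them as part of the circuit. The string of a group in an interval is then either its initial string or one of $\rho^2$ fixed proposals. It can be named by $O(\log m)$ bits, however long it is.

Each acceptance decision is now a fixed function of at most $7$ truth tables and $49q$ names. Each agent's action in the chosen round is a fixed function of at most $4q$ names. Any function of $O(q\log m)$ bits has a circuit of size $2^{O(q\log m)}$, and we need polynomially many such functions. ∎

**Theorem 2.** Under Assumption 3, there are a constant $C$ and an infinite family of sparse coordination graphs, with groups of size at most two, such that the following holds. For a graph of the family with $m$ agents, every horizon $T\ge m$ and every silent policy, some instance with Bernoulli rewards has

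$$
\mathbb E[R(T)]\ge\frac{m^{3/2}\sqrt T}{\log^Cm}.
$$

*Proof.* Take a sufficiently large $n$ for which the circuit lower bound in Assumption 3 holds, and use the graph of Lemma 6. Let $q=\lceil n/\log^2n\rceil$ and $\gamma=\sqrt{q/T}/\log m$. Suppose that some silent policy has regret at most $\gamma\nu T/8$ on all instances of the form (6).

For a satisfiable formula, each violated predicate costs $\gamma/2$ per round. The arm pulled in a random round thus violates at most $\nu/4$ predicates in expectation. By Markov's inequality, it violates fewer than $\nu$ with probability at least $3/4$.

Compose the reduction of Lemma 6 with the circuit of Lemma 7, and accept if the output violates fewer than $\nu$ predicates. This random circuit never accepts an unsatisfiable formula. It accepts each satisfiable formula with probability at least $1/2$.

There are $2^{O(n\log n)}$ formulas. As in Adleman's argument [1], some disjunction of $O(n\log n)$ such circuits is therefore correct on all of them. Its size is $2^{O(n/\log n)}$, a contradiction.

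Hence some instance has regret above

$$
\frac{\gamma\nu T}{8}=\frac{\nu\sqrt{qT}}{8\log m}.
$$

Both $\nu$ and $q$ are at least $m/\log^{O(1)}m$, which proves the theorem. ∎

## Discussion

On the graphs of Theorem 2, a coordinator running CombUCB1 [19] has worst-case regret $\widetilde O(m\sqrt T)$ for $T\ge m^2$. Under Assumption 3, the best silent policy has regret $m^{3/2}\sqrt T$ up to logarithmic factors. The factor $m^{3/2}$ multiplies $\sqrt T$ at every horizon $T\ge m$, so it is not a one-off cost of setting up a protocol.

A computational hypothesis can constrain unbounded agents because their inputs are effectively short. Over weak couplings, Lemma 7 replaces each agent's history by $\widetilde O(\gamma^2T)$ bits. Arbitrary computation on so few bits is a table lookup. A coordinator, in contrast, sees the entire instance and can spend exponential time on it.

The results have limits. Theorem 2 is conditional, and we do not prove an unconditional separation. Its graphs are routing networks, so chains and planar layouts may admit smaller regret. We do not claim that the dependence of Theorem 1 on large action sets or large groups is optimal. Finally, MACS needs a common clock and a shared seed, and its logarithmic factors are too large for direct practical use.

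## Related work

Learning on coordination graphs was studied by Stranders et al. [23], Bargiacchi et al. [3] and Verstraeten et al. [24]. Jin et al. [16] give frequentist bounds for a variant of MATS, and Jamshidi et al. [15] give graph-dependent bounds for the related model of network interference. All of these methods use a central learner or explicit messages.

The closest model without communication is that of Chang et al. [8], which corresponds to a single group containing all agents. They obtain $\sqrt T$ regret when all agents see the same reward, and nearly logarithmic instance-dependent regret when they see independent copies. Their bounds scale with the number of joint arms. Marden et al. [21] give payoff-based dynamics whose stochastically stable states maximize welfare. Their guarantee is asymptotic and requires an interdependence condition. Kiremitci et al. [18] obtain finite-time guarantees when every agent can broadcast one bit per round.

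Coordination without messages is well studied in bandits with collisions [5, 7]. The idea of signalling through rewards comes from that literature [5]. Gan [13] shows in that setting that an adversary who blocks the signals also reduces the regret it can cause. Lemma 4 has a similar role for arbitrary unknown couplings.

Several of our tools are borrowed. The channels combine superimposed codes [17] with median decoding as in [9]. The merge rounds use random-mate contraction [22]. The greedy lists resemble the construction of exploration distributions in [2]. Encoding all instances on one graph is the idea of universal factor graphs [12], and the coupling in Lemma 7 is the standard Dobrushin argument. Braverman and Mao [6] compress a long two-party interaction over a very noisy channel into few bits, which Lemma 7 parallels for networks. Drucker et al. [11] connect distributed lower bounds to circuit complexity in the opposite direction, by showing that strong lower bounds for the congested clique would imply new circuit lower bounds.

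## Conclusions

We showed that agents on any coordination graph can learn the globally optimal joint arm at rate $\sqrt T$ from their local rewards alone, with regret polynomial in the number of local arms. On sparse graphs, MACS has regret $\widetilde O(m^{3/2}\sqrt T)$. Under the non-uniform exponential time hypothesis, no silent policy improves on this worst-case rate by more than logarithmic factors.
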